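\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}

\title{A Folk Theorem for Capped Side Payments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geffner, Oesterheld and Conitzer study players who pledge outcome-dependent payments in rounds, at most $\delta$ at a time, before playing a finite game. They show that every welfare-maximizing payoff vector that strictly improves on a non-degenerate Nash equilibrium is a subgame perfect payoff for some $\delta$. We dispense with the reference equilibrium and with non-degeneracy, and we give a range of caps that work. Suppose that a feasible payoff vector gives every player more than she could guarantee if she alone could make one pledge of size $\rho$. Then it can be implemented with every cap $\delta<\rho$, by an explicit protocol whose length has a bound independent of the number of actions.

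For generic games, and for games with a unique Nash payoff vector, it follows that the equilibrium payoffs converge as $\delta\to0$ to the feasible vectors that give each player at least her own worst Nash payoff. For every game, we characterize the vectors that remain implementable with small caps after small perturbations. The results presuppose that the commitment game has some subgame perfect equilibrium. This is automatic when there is a public random signal, which our protocols do not otherwise use.
\end{abstract}

\section{Introduction}\label{sec:intro}

Players who expect an inefficient outcome can try to avoid it by promising each other money. Jackson and Wilkie~\cite{JW} showed that one round of unrestricted promises need not succeed, because a promise can also serve to manipulate the game. Geffner, Oesterheld and Conitzer~\cite{GOC} proposed a remedy: limit the promises of each round to $\delta$, and let any player end the process after any round. Their main theorem starts from a non-degenerate Nash equilibrium $\sigma$. It states that each welfare-maximizing payoff vector that all players strictly prefer to $\sigma$ is a subgame perfect payoff for some $\delta>0$.

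Two familiar games show how much this leaves open.

\begin{example}[Trust]\label{ex:trust}
\[
\begin{array}{|c||c|c|}
\hline
 & \text{Keep} & \text{Share}\\ \hline\hline
\text{Out} & (1,1) & (1,1)\\ \hline
\text{In} & (0,4) & (3,3)\\ \hline
\end{array}
\]
\end{example}

In the equilibria of this game, player 1 stays out and player 2 shares with probability at most $1/3$. None of them is isolated, so all are degenerate and the theorem of~\cite{GOC} does not apply. Such degeneracy is typical of games that come from a game tree with unreached nodes.

\begin{example}[Chicken]\label{ex:chicken}
\[
\begin{array}{|c||c|c|}
\hline
 & \text{Yield} & \text{Dare}\\ \hline\hline
\text{Yield} & (5,5) & (1,9)\\ \hline
\text{Dare} & (9,1) & (-35,-35)\\ \hline
\end{array}
\]
\end{example}

Here the two pure equilibria are efficient, so nothing strictly improves on them. The mixed equilibrium pays $4.6$ to each player. The theorem of~\cite{GOC} therefore implements the division $(z,10-z)$ for $4.6<z<5.4$, with an unspecified cap.

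Our results implement every division $(z,6-z)$ with $1<z<5$ in Example~\ref{ex:trust}, for all small caps. In Example~\ref{ex:chicken} they implement every division with $1<z<9$, for every cap $\delta<4$. Apart from their endpoints, both intervals are exactly what small caps can achieve.

The general statement involves only the original game. Let player $i$ alone make one pledge of size at most $\rho$, after which the equilibrium that is worst for her is played. The supremum of what she can obtain is her \emph{$\rho$-solo payoff}, a capped version of a quantity from~\cite{JW}. We prove that, in any finite game, a feasible vector that gives each player more than her $\rho$-solo payoff can be implemented with every cap $\delta<\rho$. Letting $\rho$ tend to zero yields a folk theorem with a separate threat for each player, and a matching converse for generic games. These statements carry an existence proviso, explained in Section~\ref{sec:scope}.

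As in~\cite{GOC}, the players follow a path of games along which deviations can be punished. That paper mostly keeps a given equilibrium alive by controlling the Jacobian of its indifference equations. We have no such equilibrium, and we use three other operations. First, the players \emph{raise the stakes}, multiplying all payoff differences from the target by a large factor. The equilibria do not change, but the cap becomes small relative to the game. Second, each player promises to burn a large sum if \emph{somebody else} leaves the target outcome. Again the equilibria do not change, but any equilibrium in which her opponents stray often enough now punishes her. Third, unconditional transfers make all players but one so poor that every equilibrium punishes them. Only one player then needs attention, and a few linear inequalities suffice to keep a threat against her.

\subsection{Scope of the Results}\label{sec:scope}

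Subgame perfection constrains play even after all players simultaneously ignore an instruction to stop. Pledges form a continuum, so equilibria of those subgames cannot be taken for granted. We assume that the commitment game has at least one subgame perfect equilibrium. No implementation theorem can hold otherwise, and the construction in~\cite{GOC}, which leaves these subgames unspecified, needs the same proviso. We show that it always holds if the players observe a public random signal.

As in~\cite{GOC}, a payoff vector counts as implemented when some equilibrium yields it. Our protocols use both transfers and burning, although nothing is burned at the realized outcome when the target is efficient. We make no claim about the variant in which only burning is allowed.

\subsection{Related Work}

The model comes from~\cite{GOC}, as does the reduction of implementation to a sequence of games that admit punishments (Lemma~\ref{lem:extension} below). To our knowledge, Theorem~2 of that paper is the strongest previous result for the model. Jackson and Wilkie~\cite{JW} introduced solo payoffs, without caps or burning, and used them in a necessary condition for two-player, one-round contracting. Here their capped version gives a sufficient condition for any number of players.

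Later papers study other institutions. Liu, Farina and Ozdaglar~\cite{LFO} support efficient play through transfers in the agent normal form for polymatrix games, and through a mediator's binding offers for general games. Geffner~\cite{Gef} analyzes uncapped payment commitments in sender-receiver games. Gradual commitment also appears in the disarmament games of Deng and Conitzer~\cite{DC}, where players give up strategies.

Folk theorems with Nash threats go back to Friedman~\cite{Fri}, and punishing each player with her own worst equilibrium is familiar from Beno\^it and Krishna~\cite{BK}. Salizzoni et al.~\cite{Sal} recently used these threat levels for finitely repeated games with refundable deposits. In these papers the stage game stays fixed, whereas a deviator in our setting changes the game in which she is to be punished. Finally, the freedom to add payments that do not depend on a player's own action is the one found in Groves mechanisms~\cite{Gro}.

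Section~\ref{sec:defs} sets up the model and Section~\ref{sec:results} states the results. The main theorem is proved in Section~\ref{sec:proof}, and Section~\ref{sec:conclusion} lists open questions. The remaining proofs are in Appendices~\ref{app:folk}--\ref{app:exist}.

\section{Basic Definitions and Notation}\label{sec:defs}

\subsection{Normal-form games}

Fix players $P=\{1,\dots,n\}$, with $n\ge2$, and a finite set of outcomes $A=A_1\times\dots\times A_n$. We identify a game $\Gamma$ with its payoff array $u\in\mathbb{R}^{P\times A}$ and write $\|u\|=\max_{i,a}|u_i(a)|$. Payoffs extend to mixed profiles by expectation. A vector in $\mathbb{R}^n$ also denotes the constant game with those payoffs. We write $\one$ for the all-ones vector and $\one_i$ for the $i$th unit vector.

Let $w_{\max}(u)=\max_a\sum_i u_i(a)$. A vector $x$ is \emph{feasible} if $\sum_i x_i\le w_{\max}(u)$. A pure equilibrium has \emph{margin $\mu$} if every unilateral change of action costs the deviator at least $\mu$.

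\subsection{$\delta$-commitment games}

A \emph{pledge} of player $i$ specifies, for each outcome, nonnegative amounts that she pays to the other players or burns. With cap $\delta$, these amounts add up to at most $\delta$ at each outcome. We identify a pledge with its effect on the payoffs, so that the pledges of $i$ form the set
\[
T_i^\delta=\Big\{t\in\mathbb{R}^{P\times A}:\ t_j(a)\ge0\ (j\ne i),\quad t_i(a)\ge-\delta,\quad \sum_{j\in P}t_j(a)\le0\quad\text{for all }a\Big\}.
\]
Every $t\in T_i^\delta$ satisfies $\|t\|\le\delta$.

The game $\Gamma^\delta$ of~\cite{GOC} proceeds in rounds. In each round the players simultaneously choose pledges $t^i\in T_i^\delta$, and the current game $y$ becomes $y+\sum_i t^i$. They then vote, and a new round begins only if all of them want one. Otherwise they play the current game. All moves are observed. An endless commitment phase gives everyone $-\infty$, a convention that plays no role in our construction. A \emph{$\delta$-commitment equilibrium} is a subgame perfect equilibrium of $\Gamma^\delta$, and $\X^\delta(u)\subseteq\mathbb{R}^n$ is the set of payoff vectors of these equilibria.

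We work under the following assumption.
\begin{itemize}
\item[(E)] Each commitment game under consideration has at least one subgame perfect equilibrium.
\end{itemize}
Our proofs apply equally if, after each vote, the players observe an independent public signal that is uniform on $[0,1]$. In that version (E) always holds (Appendix~\ref{app:exist}).

\subsection{Threat Levels and Solo Payoffs}

\begin{definition}
The \emph{worst Nash payoff}, the \emph{robust threat level} and the \emph{$\rho$-solo payoff} of player $i$ are, respectively,
\[
m_i(u)=\min_{\sigma\in\mathrm{NE}(u)}u_i(\sigma),\qquad
\overline m_i(u)=\inf_{r>0}\ \sup_{\|e\|\le r}m_i(u+e),\qquad
s_i^\rho(u)=\sup_{t\in T_i^\rho}m_i(u+t).
\]
\end{definition}

The set $\mathrm{NE}(u)$ of mixed Nash equilibria does not change when $u$ is multiplied by a positive number, or when each $u_i$ is shifted by a function of $a_{-i}$. In particular,
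\begin{equation}\label{eq:affine}
m_i(\lambda u+\kappa)=\lambda m_i(u)+\kappa_i\qquad\text{for }\lambda>0,\ \kappa\in\mathbb{R}^n.
\end{equation}

For comparison, we recall the terminology of~\cite{GOC}. An equilibrium $\sigma$ is \emph{$(\epsilon,\rho)$-punishable} if every game at distance less than $\rho$ from $u$ has an equilibrium that pays each player $i$ less than $u_i(\sigma)+\epsilon$. It is \emph{punishable} if every $\epsilon>0$ admits such a $\rho>0$. It is \emph{non-degenerate} if unused actions are strictly suboptimal and its indifference equations have an invertible Jacobian. Non-degenerate equilibria are punishable~\cite[Theorem~1]{GOC}, and a punishable $\sigma$ clearly satisfies $\overline m_i(u)\le u_i(\sigma)$ for all $i$.

\section{Main Results}\label{sec:results}

Our main theorem applies to all finite games and does not require the cap to be small.

\begin{theorem}\label{thm:main}
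Assume (E). Let $u$ be a finite game, let $0<\delta<\rho$, and let $x$ be a feasible vector with $x_i>s_i^\rho(u)$ for all $i$. Then $x\in\X^\delta(u)$.

The equilibrium can be chosen so that its path is deterministic, ends in any prescribed welfare-maximizing outcome of $u$, and has
\[
O\!\left(\frac{n^3U^2}{\gamma\,\min\{\gamma,\delta\}}\right)
\]
rounds. Here $\gamma=\min\{\rho-\delta,\ \min_i(x_i-s_i^\rho(u))\}$, $U=\max\{\delta,\|u-x\|\}$, and the implied constant is absolute.
\end{theorem}

For small caps there is also a converse. Define
\[
\X(u)=\Big\{x:\ \sum_i x_i\le w_{\max}(u),\ \ x_i\ge m_i(u)\text{ for all }i\Big\}.
\]
Call a feasible $x$ \emph{robustly implementable} in $u$ if every pair $(u',x')$ close enough to $(u,x)$, with $x'$ feasible in $u'$, satisfies $x'\in\X^\delta(u')$ for all sufficiently small $\delta$.

\begin{theorem}[Folk theorem]\label{thm:folk}
Assume (E), and let $u$ be a finite game.
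\begin{itemize}
\item[(a)] A feasible $x$ is robustly implementable if and only if $x_i>\overline m_i(u)$ for all $i$. In particular, every such $x$ lies in $\X^\delta(u)$ for all sufficiently small $\delta$.
\item[(b)] For each $\epsilon>0$ and all sufficiently small $\delta$, every $x\in\X^\delta(u)$ is feasible and satisfies $x_i\ge m_i(u)-\epsilon$ for all $i$.
\item[(c)] If $\overline m(u)=m(u)$, then $\X^\delta(u)$ converges to $\X(u)$ in Hausdorff distance as $\delta\to0$. The equality holds for all games outside a closed set of measure zero. It also holds whenever all Nash equilibria of $u$ have the same payoff vector.
\end{itemize}
\end{theorem}

The main theorem of~\cite{GOC} follows from part (a) by taking $x$ efficient and strictly above the payoffs of a non-degenerate equilibrium. Part (a) also shows that punishability alone would have sufficed. Example~\ref{ex:trust} has the unique Nash payoff vector $(1,1)$, so there $\overline m=m=(1,1)$.

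\subsection{About the Cap and the Complexity of the Solutions}

Geffner, Oesterheld and Conitzer ask for a realistic estimate of the admissible cap, even if only for special classes of games. Theorem~\ref{thm:main} shows that the robustness radius of a threat in the \emph{original} game can be used without loss.

\begin{corollary}\label{cor:cap}
Assume (E), and let $x$ be feasible.
\begin{itemize}
\item[(a)] If $\sigma$ is $(\epsilon,\rho)$-punishable and $x_i>u_i(\sigma)+\epsilon$ for all $i$, then $x\in\X^\delta(u)$ for every $\delta<\rho$.
\item[(b)] If each player $i$ gets less than $x_i$ in some pure equilibrium with margin $\mu$, which may depend on $i$, then $x\in\X^\delta(u)$ for every $\delta<\mu$.
\item[(c)] The bound in (b) cannot be replaced by $\delta<C\mu$ for any constant $C>2$.
\end{itemize}
\end{corollary}

Both pure equilibria of Example~\ref{ex:chicken} have margin $4$, which gives the cap stated in the introduction.

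Given $\gamma$, our pledges are obtained from a welfare-maximizing outcome and from the unilateral deviations at two pure profiles. Equilibria have to be computed only after a deviation. The bound on the number of rounds stated in~\cite{GOC} grows with the number of actions and refers to an unspecified cap. Ours has neither feature, but it depends on $U/\gamma$ and on a higher power of $n$, so neither bound implies the other.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Subtracting $x$ from $u$ changes no incentives, so we assume that $x=0$. Fix a welfare-maximizing outcome $a^*$. We write $[y,y']$ for the line segment between two games.

\subsection{Secure Rounds}

Consider a round whose scheduled pledges $t^1,\dots,t^n$ result in the game $y$. We call the round \emph{secure} if
\[
m_i(y-t^i+t)\le0\qquad\text{for all }i\in P\text{ and }t\in T_i^\delta.
\]
The following is Lemma~1 of~\cite{GOC}, adapted to punishments that depend on the deviator.

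\begin{lemma}\label{lem:extension}
Suppose that $L\ge1$ secure rounds lead from $u$ to a game in which $a^*$ is an equilibrium with payoff vector $0$. Then some $\delta$-commitment equilibrium makes these pledges, stops, and plays $a^*$.
\end{lemma}

\begin{proof}
Consider a round before which nobody has deviated. The players make the scheduled pledges. They vote to continue if all pledges were as scheduled and the round is not the $L$th, and they vote to stop otherwise. If the phase ends in this round, they play the following equilibrium of the current game.
\begin{itemize}
\item If $i$ alone changed her pledge, they play an equilibrium attaining $m_i$, whatever the votes.
\item If the pledges were as scheduled, the round is not the $L$th, and $i$ alone voted to stop, they also play an equilibrium attaining $m_i$.
\item If the pledges were as scheduled and the round is the $L$th, they play $a^*$, whatever the votes.
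\item In all other cases they play an equilibrium attaining $m_1$.
\end{itemize}
These equilibria can be selected semialgebraically, hence measurably. The remaining histories follow a round in which everyone should have voted to stop and nobody did. There the players follow a subgame perfect equilibrium given by (E).

The final actions always form a Nash equilibrium. When everyone is to vote to stop, one vote affects neither the decision nor the equilibrium played. Finally, a player who is the first to change her pledge, or who stops early, ends the phase in that round. By security she gets at most $0$, which is what conforming gives her.
\end{proof}

Call $h\in\mathbb{R}^{P\times A}$ \emph{affordable} if $\sum_ih_i(a)\le0$ for all $a$. An affordable $h$ with $\|h\|\le\eta$ is a sum of pledges $t^i\in T_i^\eta$. Indeed, at each outcome $a$, let the players with $h_i(a)<0$ pay $|h_i(a)|$, give the others $h_j(a)$ out of these payments, and burn the rest. Moreover,
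\begin{equation}\label{eq:dev}
\|t-t^i\|\le\delta\qquad\text{for all }t,t^i\in T_i^\delta,
\end{equation}
because corresponding entries of $t$ and $t^i$ never have opposite signs.

Call a game $y$ \emph{$r$-safe} if $m_i(y+e)\le0$ for all $i$ and all $e$ with $\|e\|\le r$. The two observations above give the following lemma.

\begin{lemma}\label{lem:segment}
If $y'-y$ is affordable and all games in $[y,y']$ are $\delta$-safe, then $\lceil\|y'-y\|/\delta\rceil$ secure rounds lead from $y$ to $y'$.
\end{lemma}

\subsection{Raising the Stakes}

The original game need not be $\delta$-safe, since solo payoffs concern only the changes that one player can make. We first show that, up to a constant shift, a pledge plus a small perturbation is a slightly larger pledge. Put $r=\gamma/(2n)$.

\begin{lemma}\label{lem:absorb}
If $t\in T_i^\delta$ and $\|e\|\le r$, then $m_i(u+t+e)\le0$.
\end{lemma}

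\begin{proof}
Let $\kappa_j=r$ for $j\ne i$ and $\kappa_i=-(2n-1)r$, and put $t'=t+e+\kappa$. At each outcome, $t'_j\ge0$ for $j\ne i$ and $t'_i\ge-\delta-2nr\ge-\rho$. The entries add up to at most $0+nr-nr=0$. Thus $t'\in T_i^\rho$, and \eqref{eq:affine} gives
\[
m_i(u+t+e)=m_i(u+t')+(2n-1)r\le s_i^\rho(u)+\gamma\le0.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:stakes}
Let $\theta=\max\{\delta,r/6\}$. Then $O(U/\delta+U^2/r^2)$ secure rounds lead from $u$ to a $6\theta$-safe game $v$ with $\sum_iv_i(a^*)=0$ and $\|v\|\le12\theta U/r$.
\end{proposition}

\begin{proof}
Let $\beta=w_{\max}(u)/n$, which lies in $[0,U]$ by feasibility. Set
\[
u'=u-\beta\one,\qquad\lambda=6\theta/r\ge1,\qquad v=\lambda u'.
\]
The welfare of $u'$ is zero at $a^*$ and nonpositive elsewhere. Hence both $u'-u$ and $v-u'=(\lambda-1)u'$ are affordable. Also $\|v\|\le2\lambda U=12\theta U/r$.

Every game $y$ in $[u,u']$ or $[u',v]$ has the form $\nu(u-\beta'\one)$ with $\nu\ge1$ and $\beta'\ge0$. For $t\in T_i^\delta$ and $\|e\|\le\nu r$, equation~\eqref{eq:affine} and Lemma~\ref{lem:absorb} give
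\begin{equation}\label{eq:scaled}
m_i(y+t+e)=\nu\big(m_i(u+t/\nu+e/\nu)-\beta'\big)\le0.
\end{equation}
Traverse the two segments in steps of norm at most $\min\{\delta,r\}$. The scheduled pledges then satisfy $\|t^i\|\le r$, so \eqref{eq:scaled} with $e=-t^i$ shows that each round is secure. Taking $y=v$ and $t=0$ shows that $v$ is $\lambda r$-safe, and $\lambda r=6\theta$.

If $\delta\le r/6$, then $\lambda=1$ and $\lceil U/\delta\rceil$ rounds suffice. Otherwise the total length is at most $2\lambda U=12\delta U/r\le12U^2/r$, and steps of norm $r/6$ are allowed. In that case $2+72U^2/r^2$ rounds suffice.
\end{proof}

We now measure payoffs and the cap in units of $\theta$. It remains to prove the following statement.

\begin{proposition}\label{prop:steer}
Let $\delta\le1$ and $H\ge4$. Let $v$ be a $6$-safe game with $\sum_iv_i(a^*)=0$ and $\|v\|\le H-4$. Then a nonempty sequence of $O(nH^2/\delta)$ secure rounds leads from $v$ to a game in which $a^*$ is an equilibrium with payoff vector $0$.
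\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}, given Proposition~\ref{prop:steer}]
Apply Proposition~\ref{prop:stakes}, then Proposition~\ref{prop:steer} to $v/\theta$ with cap $\delta/\theta$ and $H=4+12U/r$, and then Lemma~\ref{lem:extension}. To count the rounds, note that $\gamma\le-s_i^\rho(u)\le-m_i(u)\le U$. Hence $H=O(nU/\gamma)$. Also $\theta/\delta\le\gamma/\min\{\gamma,\delta\}$. The total $O(U/\delta+U^2/r^2+nH^2\theta/\delta)$ is therefore within the stated bound.
\end{proof}

The rest of this section proves Proposition~\ref{prop:steer}.

\subsection{Covered Players}

Define the game $G$ by $G_i(a)=1$ if $a_{-i}\ne a^*_{-i}$ and $G_i(a)=0$ otherwise. Thus $G_i(\sigma)$ is the probability that some opponent of $i$ leaves $a^*$. Subtracting a nonnegative multiple of $G$ preserves the equilibria and the payoffs at $a^*$, and it raises no payoff.

\begin{definition}
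Player $i$ is \emph{covered} in $y$ if, for every $e$ with $\|e\|\le1$, the game $y+e$ has an equilibrium $\sigma$ such that $(y+e)_i(\sigma)\le0$ or $G_i(\sigma)\ge1/(2H)$.
\end{definition}

The next lemma lets us replace safety by covering and forget about affordability.

\begin{lemma}\label{lem:lift}
Let $v=y^0,y^1,\dots,y^J$, with $J\le4$, satisfy $\sum_iy^\ell_i(a^*)=0$ and $\|y^\ell\|\le nH$ for all $\ell$. Suppose that all players are covered in all games of the segments $[y^{\ell-1},y^\ell]$. Then a nonempty sequence of $O(nH^2/\delta)$ secure rounds leads from $v$ to $y^J-MG$ for some $M\ge4nH^2$.
\end{lemma}

\begin{proof}
First move from $v$ to $v-4nH^2G$. This move is affordable, and all games on the way are $1$-safe because $v$ is.

Then, for $\ell=1,\dots,J$, move by $h^\ell=y^\ell-y^{\ell-1}-4nHG$, which has norm at most $6nH$. The entries of $h^\ell$ at $a^*$ add up to zero. At $a\ne a^*$ we have $\sum_iG_i(a)\ge n-1\ge n/2$, so $\sum_ih^\ell_i(a)\le2n^2H-2n^2H=0$. Thus $h^\ell$ is affordable.

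Each game visited during these $J$ moves has the form $y-M'G$, where $M'\ge4nH^2$, $\|y\|\le nH$, and all players are covered in $y$. Given $i$ and $\|e\|\le1$, take the equilibrium $\sigma$ provided by covering. It is also an equilibrium of $y-M'G+e$. There it pays $i$ either at most $0$, or at most $nH+1-M'/(2H)\le0$. So all these games are $1$-safe, and Lemma~\ref{lem:segment} applies.
\end{proof}

To bound $G_i(\sigma)$ from below we will use one estimate.

\begin{lemma}\label{lem:margin}
Suppose that the values of $y_i$ lie in an interval of length $2H-3$, and that $y_i(b,c_{-i})\ge y_i(b',c_{-i})+3$ for some $b,b'\in A_i$ and some pure profile $c_{-i}$. Let $\|e\|\le1$, and let $\sigma$ be an equilibrium of $y+e$ in which the opponents of $i$ leave $c_{-i}$ with probability $q<1/(2H)$. Then $\sigma_i(b')=0$.
\end{lemma}

\begin{proof}
Against $\sigma_{-i}$, the advantage of $b$ over $b'$ in $y+e$ is at least $(1-q)-q(2H-1)=1-2Hq>0$.
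\end{proof}

\subsection{Constructing the Path}

For an outcome $d$, define the bonus game
\[
B_i^d(a)=\mathbb{I}[a_i=d_i]-\mathbb{I}[a^*_i=d_i],
\]
where $\mathbb{I}$ denotes the indicator. It rewards each player for choosing $d_i$, it vanishes at $a^*$, and $\|B^d\|\le1$. In each of the three cases below, the path starts with
\[
y^1=v+3B^d
\]
for a suitable $d$. All games in $[v,y^1]$ are $3$-safe, so everyone is covered there. We have $\|y^1\|\le H-1$, and each $y^1_i$ takes values in an interval of length $2H-5$.

Every later vertex will be either $y^1$ or some $3B^{d'}$, plus a constant vector with sum zero. Therefore the welfare at $a^*$ stays zero, and the interval condition of Lemma~\ref{lem:margin} holds along the whole path. The bound $\|y^\ell\|\le nH$ will be clear from the formulas, since $H\ge4$. We will use three sufficient conditions for $i$ to be covered in $y$:
\begin{itemize}
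\item[(C1)] $y=y^1+\kappa$ for a constant vector $\kappa$ with $\kappa_i\le0$.
\item[(C2)] $y_i(a)\le-1$ for all $a$.
\item[(C3)] For some $j\ne i$ and some $b_j\ne a^*_j$, either $b_j$ is part of a pure equilibrium with margin $3$, or $b_j$ beats every other action of $j$ by at least $3$ against all profiles.
\end{itemize}
Condition (C1) suffices by \eqref{eq:affine}. Under (C2), every equilibrium of $y+e$ pays $i$ at most $0$. Under (C3), the game $y+e$ has an equilibrium in which $j$ plays $b_j$, and there $G_i=1$.

Two of the cases end in a game of the form
\begin{equation}\label{eq:Z}
Z^{j,k}=3B^{(b_j,a^*_{-j})}+4(\one_k-\one_j),\qquad j\ne k,\quad b_j\ne a_j^*.
\end{equation}
Section~\ref{sec:last} completes the protocol from there.

\subsubsection{The Target Is an Equilibrium}

Suppose that $a^*$ is an equilibrium of $v$. Take $d=a^*$, so that $a^*$ has margin $3$ in $y^1$. Let $y^2=y^1-v(a^*)$, where $v(a^*)$ is regarded as a constant vector.

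Fix $e$ with $\|e\|\le1$, and choose a player $k$ with $v_k(a^*)\ge0$. Since $y^1$ is $3$-safe, $m_k(y^1+e+2\cdot\one)\le0$. Hence
\[
m_k(y^1+e)\le-2<(y^1+e)_k(a^*),
\]
so $y^1+e$ has an equilibrium $\sigma\ne a^*$.

Suppose that $G_i(\sigma)<1/(2H)$ for some $i$. By Lemma~\ref{lem:margin}, player $i$ plays $a_i^*$ with probability one. It follows that $G_j(\sigma)\le G_i(\sigma)$ for every $j$. Applying the lemma to each $j$ gives $\sigma=a^*$, a contradiction. Thus $G_i(\sigma)\ge1/(2H)$ for all $i$.

Constant shifts preserve $\sigma$, so everyone is covered on $[y^1,y^2]$. Lemma~\ref{lem:lift} takes the players to $y^2-MG$, where $a^*$ is an equilibrium with payoff vector $0$. This proves Proposition~\ref{prop:steer} in the first case.

\subsubsection{One Best Reply Leads to an Equilibrium}

From now on, $a^*$ is not an equilibrium of $v$. Number the players so that player 1 has a profitable deviation. Let $b_1\ne a_1^*$ be a best reply to $a^*_{-1}$ in $v$, and put $c=(b_1,a^*_{-1})$.

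Suppose that $c$ is an equilibrium of $v$. Take $d=c$ and
\[
y^2=y^1+H(\one_2-\one_1),\qquad y^3=Z^{1,2}.
\]
The profile $c$ is an equilibrium with margin $3$ in $y^1$, $y^2$ and $y^3$, and hence on the segments between them. So all players other than 1 are covered by (C3). Player 1 is covered on $[y^1,y^2]$ by (C1). Her payoffs are at most $-1$ in both $y^2$ and $y^3$, so she is covered on $[y^2,y^3]$ by (C2). Lemma~\ref{lem:lift} takes the players to $Z^{1,2}-MG$.

\subsubsection{A Second Player Deviates}

Suppose finally that $c$ is not an equilibrium of $v$. Since $b_1$ is a best reply, some other player, say player 2, has a profitable deviation $b_2\ne a_2^*$ at $c$. Let $d$ be $c$ with $a_2^*$ replaced by $b_2$, and set
\[
y^2=y^1+H(n\one_1-\one),\qquad y^3=3B^d+4(n\one_1-\one),\qquad y^4=Z^{2,1}.
\]
Each player $i\ne1$ is covered on $[y^1,y^2]$ by (C1) and on $[y^2,y^3]$ by (C2).

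Now consider player 1. The following two properties hold in $y^1$, $y^2$ and $y^3$, and hence in every game $y$ of these two segments:
\begin{itemize}
\item against $a^*_{-1}$, the action $b_1$ beats every other action of player 1 by at least $3$;
\item against $c_{-2}$, the action $b_2$ beats $a^*_2$ by at least $3$.
\end{itemize}
Let $\sigma$ be an equilibrium of $y+e$ with $\|e\|\le1$, and suppose that $G_1(\sigma)<1/(2H)$. By the first property and Lemma~\ref{lem:margin}, player 1 plays $b_1$ with probability one. The opponents of player 2 then leave $c_{-2}$ with probability at most $G_1(\sigma)$. By the second property and the same lemma, $\sigma_2(a_2^*)=0$. But then $G_1(\sigma)=1$, a contradiction. So player 1 is covered on both segments.

Throughout $[y^3,y^4]$, the payoff of player 2 is $3\,\mathbb{I}[a_2=b_2]-4$. She is covered by (C2), and the others are covered by (C3). Lemma~\ref{lem:lift} takes the players to $Z^{2,1}-MG$.

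\subsection{The Last Payments}\label{sec:last}

It remains to continue from $Z^{j,k}-MG$, where $Z^{j,k}$ is given by \eqref{eq:Z} and $M\ge4nH^2>5$. Let $c$ now denote $(b_j,a^*_{-j})$. In this game, every player $i\ne j$ prefers $a_i^*$ to each other action by $3$, whatever the others do. Against $a^*_{-j}$, player $j$ gets $-1$ from $b_j$ and $-4$ from any other action. At $a^*$, player $k$ gets $4$ and the players other than $j$ and $k$ get $0$.

Player $k$ now pledges money to player $j$ in installments of at most $\delta$, and nobody else pledges anything.
\begin{enumerate}
\item First she pledges a total of $1$ on every outcome with $a_j=b_j$.
\item Then she pledges a total of $4$ on every outcome with $a_j=a_j^*$.
\end{enumerate}
This takes $O(1/\delta)$ rounds. The payments depend only on $a_j$, so they change no incentives except those of $j$. At the end, $j$ gets $0$ from $a_j^*$ and from $b_j$ against $a^*_{-j}$, and $-4$ from her other actions. So $a^*$ is an equilibrium with payoff vector $0$.

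We check security directly. The scheduled payoffs of $j$ are nonpositive at all outcomes. She has no pledge to withhold, and any pledge she makes can only lower her payoffs. So the condition holds for her.

Now let $i\ne j$ replace her pledge in some round by any $t\in T_i^\delta$, and let $y'$ be the resulting game. By \eqref{eq:dev}, $y'$ is within distance $1$ of the scheduled game. Thus $a_l^*$ is still strictly dominant for each $l\ne j$, and any best reply of $j$ to $a^*_{-j}$ completes an equilibrium. If $b_j$ is a best reply, then $c$ is an equilibrium, and it pays $i$ at most $5-M<0$. This always happens during the first series of installments, when $b_j$ has a scheduled lead of at least $3$.

Suppose that $b_j$ is not a best reply. Then the first series is complete and no payment at $c$ is scheduled in this round, so $y'_j(c)\ge0$. The actions other than $b_j$ and $a_j^*$ give $j$ at most $-3$. Hence $a^*$ is an equilibrium of $y'$, and $y'_j(a^*)>0$. Every player other than $i$ and $j$ gets at least $0$ at $a^*$, because her scheduled payoff is nonnegative and $i$ was not scheduled to pay her. The welfare at $a^*$ is at most $0$, so $y'_i(a^*)<0$.

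In either case $m_i(y')\le0$. This completes the proofs of Proposition~\ref{prop:steer} and Theorem~\ref{thm:main}. \qed

\section{Conclusion}\label{sec:conclusion}

Subject to the existence assumption (E), staged side payments implement every feasible vector above the capped solo payoffs. This determines the limit set of equilibrium payoffs for generic games, and the robustly implementable payoffs for all games.

Three questions remain. First, when $m_i(u)<\overline m_i(u)$, Theorem~\ref{thm:folk} does not decide which payoffs between these levels can be implemented non-robustly. The other players may be able to defend a fragile threat with their own first pledges. Second, our protocols promise a great deal of burning at outcomes that are never played, and we do not know what can be achieved with transfers alone. Third, the extension to private information proposed in~\cite{GOC} is not addressed by our results.

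\begin{thebibliography}{99}
\bibitem{BK} J.-P. Beno\^it and V. Krishna. Finitely repeated games. \emph{Econometrica} 53 (1985), 905--922.
\bibitem{DC} Y. Deng and V. Conitzer. Disarmament games. \emph{Proceedings of AAAI}, 2017.
\bibitem{vdD} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{Fri} J. W. Friedman. A non-cooperative equilibrium for supergames. \emph{Review of Economic Studies} 38 (1971), 1--12.
\bibitem{Gef} I. Geffner. Sender-receiver games with payment commitments. arXiv:2610.05588, 2026.
\bibitem{GOC} I. Geffner, C. Oesterheld and V. Conitzer. Maximizing social welfare with side payments. arXiv:2508.07147, 2025.
\bibitem{Gro} T. Groves. Incentives in teams. \emph{Econometrica} 41 (1973), 617--631.
\bibitem{HRR} C. Harris, P. Reny and A. Robson. The existence of subgame-perfect equilibrium in continuous games with almost perfect information: a case for public randomization. \emph{Econometrica} 63 (1995), 507--544.
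\bibitem{JW} M. O. Jackson and S. Wilkie. Endogenous games and mechanisms: side payments among players. \emph{Review of Economic Studies} 72 (2005), 543--566.
\bibitem{LFO} M. Liu, G. Farina and A. Ozdaglar. Equilibrium with internal transfers. arXiv:2606.20960, 2026.
\bibitem{Sal} G. Salizzoni, D. Mergoni Cecchelli, E. Plumb, M. Kamgarpour and G. Ashkenazi-Golan. Refundable deposits: how to restore cooperation in finitely repeated games. arXiv:2608.27536, 2026.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:folk}}\label{app:folk}

\textbf{Part (b).} Pledges never raise the welfare of an outcome, so equilibrium payoffs are feasible. In any $\delta$-commitment equilibrium, player $i$ could pledge nothing in the first round, vote to stop, and then return to her equilibrium strategy. The resulting game is within $(n-1)\delta$ of $u$, and subgame perfection requires that a Nash equilibrium of it be played. Hence
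\[
x_i\ge\inf_{\|e\|\le(n-1)\delta}m_i(u+e)\qquad\text{for all }x\in\X^\delta(u).
\]
The Nash correspondence has a closed graph and the mixed profiles form a compact set, so $m_i$ is lower semicontinuous. The right-hand side is therefore at least $m_i(u)-\epsilon$ for small $\delta$.

\medskip\noindent\textbf{Part (a).} Let $x$ be feasible with $x_i>\overline m_i(u)$ for all $i$. Since $s_i^\rho(u)\le\sup_{\|e\|\le\rho}m_i(u+e)$, some $\rho>0$ satisfies $x_i>s_i^\rho(u)$ for all $i$. Theorem~\ref{thm:main} gives $x\in\X^\delta(u)$ for every $\delta<\rho$. By its definition, $\overline m_i$ is upper semicontinuous. So the same argument applies to all nearby feasible pairs, and $x$ is robustly implementable.

Conversely, let $x$ be robustly implementable, and fix a sufficiently small $\eta>0$. For every $u'$ close enough to $u$, the vector $x-\eta\one$ is feasible in $u'$, and hence lies in $\X^\delta(u')$ for all small $\delta$. Part (b) gives $x_i-\eta\ge m_i(u')$ for all these $u'$. Thus $x_i>\overline m_i(u)$.

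\medskip\noindent\textbf{Part (c).} Assume that $\overline m(u)=m(u)$. The set $\X(u)$ contains the Nash payoffs of $u$, so it is a compact simplex or a point. By (b), $\X^\delta(u)$ lies in any given neighborhood of $\X(u)$ once $\delta$ is small. If $\X(u)$ is a point, this proves convergence, since $\X^\delta(u)$ is nonempty by (E). Otherwise, for each $\epsilon>0$, the set $\X(u)$ has a finite $\epsilon$-net of feasible vectors with $x_i>m_i(u)$ for all $i$. By (a), $\X^\delta(u)$ contains this net for small $\delta$, and convergence follows.

The function $m_i$ is semialgebraic by the Tarski--Seidenberg theorem. By cell decomposition~\cite[Chapter~3]{vdD}, the space of games splits into finitely many semialgebraic cells on each of which all the $m_i$ are continuous. On the open cells $\overline m=m$, and the complement of their union is closed and has measure zero.

Finally, suppose that all equilibria of $u$ have the same payoff vector. Equilibria of games converging to $u$ accumulate only at equilibria of $u$, so their payoffs converge to that vector. Hence $\overline m(u)=m(u)$. \qed

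\section{Proof of Corollary~\ref{cor:cap}}\label{app:cap}

\textbf{Part (a).} Choose $\rho'\in(\delta,\rho)$. Punishability gives $s_i^{\rho'}(u)\le u_i(\sigma)+\epsilon<x_i$, so Theorem~\ref{thm:main} applies.

\medskip\noindent\textbf{Part (b).} Let $b$ be a pure equilibrium with margin $\mu$ and $u_i(b)<x_i$. A pledge in $T_i^\mu$ changes the payoffs of $i$ by amounts in $[-\mu,0]$, and those of each other player by amounts in $[0,\mu]$. So $b$ remains an equilibrium and pays $i$ at most $u_i(b)$. Thus $s_i^\mu(u)<x_i$, and Theorem~\ref{thm:main} applies.

\medskip\noindent\textbf{Part (c).} We perturb the example of~\cite[Section~2.3]{GOC} and use the deviation considered there. For $0<\mu<1/4$, take the game
\[
\begin{array}{|c||c|c|c|}
\hline
 & A & B & C\\ \hline\hline
A & (5+\mu,5+\mu) & (0,5) & (0,0)\\ \hline
B & (5,0) & (9,2) & (7,1)\\ \hline
C & (0,0) & (1,7) & (6,6)\\ \hline
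\end{array}
\]
The equilibrium $(A,A)$ has margin $\mu$, so $x=(6,6)$ satisfies the hypothesis of (b). We show that $x\notin\X^\delta(u)$ for $2\mu<\delta<1/2$.

In the first round, let player 1 burn $\delta$ at $(A,A)$, pledge $\delta$ to player 2 at $(A,B)$, and vote to stop. Whatever player 2 pledges, each entry changes by at most $\delta$. So, for both players, $B$ still strictly dominates $C$ and is the unique best reply to $B$.

Let $p$ be the total that player 2 pays at $(A,A)$. Against $A$, the advantage of $A$ over $B$ is at most $\mu-\delta+p$ for player 1 and at most $\mu-p$ for player 2. These bounds add up to $2\mu-\delta<0$. Hence, once $C$ is deleted, $B$ is strictly dominant for one of the players. The only equilibrium is then $(B,B)$, which pays player 1 at least $9$. So no $\delta$-commitment equilibrium pays her $6$. \qed

\section{Existence with a Public Signal}\label{app:exist}

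We use the following case of the theorem of Harris, Reny and Robson~\cite{HRR}. Consider a game with finitely many players and stages, compact metric action sets, observed past moves, and continuous payoffs. If an independent public signal, uniform on $[0,1]$, is observed after each stage, then the game has a subgame perfect equilibrium.

\begin{proposition}
With a public signal after each vote, $\Gamma^\delta$ has a subgame perfect equilibrium for every finite game $\Gamma$ and every $\delta>0$.
\end{proposition}

\begin{proof}
For $L\ge1$, consider the game with exactly $L$ rounds of pledges and no votes, followed by the choice of actions. The sets $T_i^\delta$ are compact and the payoffs are continuous. With signals, this game therefore has a subgame perfect equilibrium $\tau^L$.

In $\Gamma^\delta$, let everyone always vote to stop. In round $L$, let the players pledge according to $\tau^L$, applied to the past pledges and signals. If the phase ends in round $L$, let them also choose their actions according to $\tau^L$, ignoring the votes. Since $n\ge2$, no single player can prolong the phase. So each unilateral deviation from round $L$ onward corresponds to a deviation in a subgame of the $L$-round game, and is unprofitable.
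\end{proof}

\end{document}
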